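\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\CC}{{\mathbb C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}

\begin{document}
\title{Minimal matrix models in free and c-free probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lenczewski's Motzkin path approach to infinitesimal freeness rests on a tensor product model with infinitely many colors. We determine how many colors are needed if the color is treated as a matrix index, so that the algebras are mapped into $d\times d$ matrices over tensor independent algebras, and if all functionals are states. For $k\geq 2$ $C^*$-algebras, the least $d$ which always suffices to reproduce the free product on words of length at most $2h+1$ is $\min(k,h)$. For the c-free product it is $\min(k,h)+1$, except that it is $2$ for $k=2$ and $3$ for $k=h=3$. Models of these sizes also give the infinitesimal moments of such words, to all orders. The lower bounds are obtained from mixed discriminants with operator entries. The same method shows that $k$ free bounded normal variables whose laws are not purely atomic cannot be realized, in any state, by matrices of size less than $k$ over mutually commuting $C^*$-algebras.
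\end{abstract}
\maketitle

\section{Introduction}

There are two classical ways of producing Voiculescu's freeness \cite{V1} from tensor independence. One takes independent random matrices and lets their size tend to infinity \cite{V2}. The other, due to Lenczewski \cite{L1,L2}, replaces each variable by a series of tensor independent copies, indexed by {\it colors} and coupled to the other algebras by idempotents. With $m$ colors it reproduces the moments of order at most $2m$, and it applies also to the conditional freeness (c-freeness) of Bo\.zejko, Leinert and Speicher \cite{BLS}.

Expanding the series gives a decomposition of moments indexed by Motzkin paths \cite{L3}. In \cite{L4}, Lenczewski differentiated this decomposition. He recovered infinitesimal freeness \cite{BSh,FN} and its higher order version \cite{F}, and he obtained a Leibniz-type definition of infinitesimal c-freeness. For centered free variables, the first derivative comes from the pyramid paths $U^hD^h$ alone. These have geometric height $h$ and correspond to words of length $2h+1$, so all colors take part already at first order.

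In this paper we ask how far the number of colors can be reduced. We treat the color as a matrix index and require that it be the only link between different algebras. Thus, for a family $(\A_i)_{i\in I}$ with $k=|I|\geq 2$, we look for unital homomorphisms $\pi_i:\A_i\to M_d\otimes\B_i$ such that
\begin{equation}\label{eq:model}
\varphi(a_1\cdots a_n)=\Big(\rho\otimes\bigotimes_{i\in I}\omega_i\Big)\big(\pi_{i_1}(a_1)\cdots\pi_{i_n}(a_n)\big)
\end{equation}
for $a_l\in\A_{i_l}$ and $n\leq 2h+1$. Here $\varphi$ is the free or the c-free product, $\rho$ is a functional on $M_d$, and $(\B_i,\omega_i)$ are arbitrary noncommutative probability spaces. Independent random matrices correspond to commutative $\B_i$. The replicas of \cite{L4} are not literally matrices of this kind, but the Motzkin decomposition is the term-by-term expansion of such a model (Remark \ref{rem:motzkin}).

Let $d(k,h)$ be the least size which suffices for all free products of states on $C^*$-algebras, when the model too is built from $*$-homomorphisms and states. Let $d_c(k,h)$ be the corresponding number for c-free products. We prove that
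\begin{equation}\label{eq:main}
d(k,h)=\min(k,h),\qquad
d_c(k,h)=
\begin{cases}
2&\text{if }k=2,\\
3&\text{if }k=h=3,\\
\min(k,h)+1&\text{otherwise},
\end{cases}
\end{equation}
where $k$ and $h$ may be infinite. For an infinite family, therefore, every level of the pyramid costs one color, whatever the algebras $\B_i$ are. For $k$ free algebras the cost stops growing at height $k$.

The obstruction also applies to the standard distributions. If $k$ bounded normal matrices over mutually commuting $C^*$-algebras are $*$-free in some state, not necessarily a product state, and their laws are not purely atomic, then their size is at least $k$ (Theorem \ref{thm:laws}). So the least size for $k$ free semicircular elements, or $k$ free Haar unitaries, is exactly $k$. For arbitrary linear functionals we determine the least size for free products only within a factor of two. We also show that models built from traces never give two free Haar unitaries, and that the best possible uniform error on commutators of their powers is $d^{-2}$.

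The lower bounds in \eqref{eq:main} use only moments of pyramid shape with an idempotent at the peak. The tool is the mixed discriminant of matrices whose entries commute across different matrices, but not within one matrix. For scalar matrices, its positivity is classical \cite{Ba}, and its expansion by cycles underlies the polarized Cayley--Hamilton identity \cite{P}. The matching constructions rearrange the product spaces of \cite{V1,BLS}, and they owe to \cite{L1,L2} the idea of distributing such a space over independent tensor factors. Reductions of Boolean and monotone independence to tensor independence are discussed in \cite{Fr}. Exactly free matrices with {\it free} entries are well known, see for instance \cite{DR}. We know of no earlier lower bound for matrices with tensor independent noncommutative entries.

Matrix models are defined in Section 2, constructed in Section 3 and differentiated in Section 4. Section 5 contains the main estimate. The two formulas in \eqref{eq:main} are proved in Section 6 (freeness) and Section 7 (conditional freeness). Section 8 deals with arbitrary functionals and with traces.

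\section{Matrix models}

All algebras and homomorphisms are unital, and all functionals other than derivatives are normalized. We write $\Tr$ for the trace on $M_d=M_d(\CC)$ and $\tr=d^{-1}\Tr$. A sequence of labels is {\it alternating} if its neighboring terms are different.

Let $\varphi_i,\psi_i$ be functionals on $\A_i$. Their {\it c-free product} \cite{BLS} is the unique functional $\varphi$ on the free product $\star_{i\in I}\A_i$ with identified units such that
\begin{equation}\label{eq:cfree}
\varphi(a_1\cdots a_n)=\varphi_{i_1}(a_1)\cdots\varphi_{i_n}(a_n)
\end{equation}
for alternating labels and $a_l\in{\rm Ker}\,\psi_{i_l}$. If $\psi_i=\varphi_i$ for all $i$, this is the free product.

\begin{Definition}
A {\it matrix model of size $d$} consists of algebras $\B_i$ with functionals $\omega_i$, homomorphisms $\pi_i:\A_i\to M_d\otimes\B_i$, and a functional $\rho$ on $M_d$. Products are taken in $M_d\otimes\bigotimes_i\B_i$, and we put $\Theta=\rho\otimes\bigotimes_i\omega_i$. The model is {\it exact to height} $h\in\{1,2,\ldots,\infty\}$ for $\varphi$ if \eqref{eq:model} holds for all $n\leq 2h+1$. It is {\it positive} if $\A_i,\B_i$ are $C^*$-algebras, the $\pi_i$ are $*$-homomorphisms and $\rho,\omega_i$ are states.
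\end{Definition}

\begin{Definition}
We denote by $d(k,h)$ the least $d$ such that every free product of $k$ states on $C^*$-algebras has a positive model of size $d$ which is exact to height $h$. If there is no such $d$, then $d(k,h)=\infty$. The number $d_c(k,h)$ is defined in the same way for c-free products of $k$ pairs of states.
\end{Definition}

\begin{Example}
Let $I=\{1,\ldots,k\}$. For each $i$, take a separate full Fock space over $\CC^k$, with creation operators $\ell_{i,1},\ldots,\ell_{i,k}$ and vacuum state $\omega_i$. The $k\times k$ matrices
\[
L_i=\sum_{s=1}^k e_{is}\otimes\ell_{i,s}
\]
satisfy $L_i^*L_j=\delta_{ij}$, and each $L_i^*$ annihilates $\CC^k$ tensored with the vacua. Hence the $L_i+L_i^*$ are free semicircular elements for any state $\rho$. Theorem \ref{thm:laws} will show that smaller matrices cannot achieve this.
\end{Example}

We recall the product space of \cite{V1,BLS}. Choose an $\A_i$-module $E_i=\CC\xi\oplus E_i^\circ$ in which the coefficient of $\xi$ in $a\xi$ is $\varphi_i(a)$, and a module $F_i=\CC\xi\oplus F_i^\circ$ related in the same way to $\psi_i$. One can always take $E_i=\A_i$, $\xi=1$ and $E_i^\circ={\rm Ker}\,\varphi_i$. For states we use the GNS spaces and complete all sums and tensor products. In the free case we take $F_i=E_i$. Let
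\[
\F=\CC\xi\oplus\bigoplus_{m\geq1}\;\bigoplus_{i_1\neq\cdots\neq i_m}F_{i_m}^\circ\otimes\cdots\otimes F_{i_2}^\circ\otimes E_{i_1}^\circ ,
\]
and call $m$ the {\it degree}. We have $\F\cong E_i\oplus(F_i\otimes\F_i)$, where $\F_i$ is the sum of the summands with $m\geq1$ and $i_m\neq i$. This defines a representation $\lambda_i$ of $\A_i$ on $\F$.

The coefficient of $\xi$ in $\lambda_{i_1}(a_1)\cdots\lambda_{i_n}(a_n)\xi$ is $\varphi(a_1\cdots a_n)$. Indeed, for variables as in \eqref{eq:cfree}, write $a_n\xi=\varphi_{i_n}(a_n)\xi+\eta$. The remaining operators send $\eta$ to a tensor of degree $n$, so the factorization \eqref{eq:cfree} follows by induction.

\section{Colors and records}

We shall store the tensor factors of label $i$ in a separate space $K_i$. The color has to tell $\A_i$ whether the leftmost factor is one of its own. Let $\{0,\ldots,d-1\}$ be the set of colors, and let $(e_s)$ be the corresponding basis of $\CC^d$.

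\begin{Definition}
A {\it rule} is a family $(f_i)_{i\in I}$ of maps from nonempty finite sequences of colors to colors. An {\it $i$-record} is a sequence of colors $c=(c_1,\ldots,c_m)$, possibly empty, such that $c_{l+1}\neq f_i(c_1,\ldots,c_l)$ for $1\leq l<m$.
\end{Definition}

A rule assigns colors to every alternating sequence $i_1,\ldots,i_m$ by the recursion
\[
s_0=0,\qquad c^{\,l}=(s_{n-1}:\ n\leq l,\ i_n=i_l),\qquad s_l=f_{i_l}(c^{\,l}),
\]
where the terms of $c^{\,l}$ are listed by increasing $n$. We consider two conditions, each imposed on all alternating sequences with $1\leq m\leq h$:
\begin{enumerate}
\item[(R1)] if $1\leq l\leq m$ and $s_l=s_m$, then $i_l=i_m$,
\item[(R2)] if $s_m=0$, then every label occurs among $i_1,\ldots,i_m$.
\end{enumerate}

\begin{Lemma}\label{lem:rule}
A rule satisfying {\rm (R1)} gives, for every free product, a model of size $d$ which is exact to height $h$. If it also satisfies {\rm (R2)}, the same holds for every c-free product. For states on $C^*$-algebras these models are positive.
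\end{Lemma}

\begin{proof}
For a nonempty $i$-record $c$, put $G_{i,c}=E_i$ if $c=(0)$ and $G_{i,c}=F_i$ otherwise. Write $cs$ for $c$ followed by $s$, and define
\[
K_{i,\emptyset}=\CC\Omega_i,\qquad K_{i,cs}=G_{i,cs}^\circ\otimes K_{i,c},\qquad K_i=\bigoplus_{c}K_{i,c},
\]
with the sum taken over $i$-records. Call a pair $(s,c)$ of a color and an $i$-record {\it open} if $c=\emptyset$ or $s\neq f_i(c)$, that is, if $cs$ is an $i$-record. The map $(s,c)\mapsto(f_i(cs),cs)$ is a bijection from the open pairs onto the remaining pairs. Therefore
\begin{equation}\label{eq:split}
\CC^d\otimes K_i=\bigoplus_{(s,c)\text{ open}}\big(e_s\otimes K_{i,c}\big)\oplus\big(e_{f_i(cs)}\otimes K_{i,cs}\big)
\cong\bigoplus_{(s,c)\text{ open}}G_{i,cs}\otimes K_{i,c}.
\end{equation}
Let $\pi_i(a)$ act as $a\otimes1$ on each summand on the right. Let $\B_i$ be the algebra of operators on $K_i$, let $\omega_i(b)$ be the coefficient of $\Omega_i$ in $b\Omega_i$, and let $\rho(x)=x_{00}$. For GNS spaces we take bounded operators. Then \eqref{eq:split} is unitary and the model is positive.

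Consider an alternating sequence of length $m\leq h+1$. By (R1), each $c^{\,l}$ is an $i_l$-record. By (R2), we have $c^{\,l}=(0)$ only for $l=1$, so $G_{i_l,c^{\,l}}$ is the module used in the $l$-th position of $\F$. In the free case this last statement holds without (R2). We can thus define a linear map on tensors of degree at most $h+1$ by
\[
J(\eta_m\otimes\cdots\otimes\eta_1)=e_{s_m}\otimes\bigotimes_{i}\kappa_i,\qquad J\xi=e_0\otimes\bigotimes_i\Omega_i .
\]
Here $\kappa_i$ is the tensor product of the factors of label $i$, in their original order, placed in $K_{i,c^{\,l}}$ for the largest $l$ with $i_l=i$. If $i$ does not occur, then $\kappa_i=\Omega_i$.

We claim that $\pi_i(a)Jx=J\lambda_i(a)x$ for simple tensors $x$ of degree $m\leq h$. If $m=0$ or $i_m\neq i$, then $s_m$ and the current $i$-record form an open pair by (R1). Both sides are then obtained by attaching $a\xi$ as a new factor of label $i$. If $i_m=i$, write $c^{\,m}=cs_{m-1}$. Then $(s_m,c^{\,m})$ is the image of the open pair $(s_{m-1},c)$. Both sides are obtained by replacing $\eta_m$ with $a\eta_m$, whose $\xi$-component gives a multiple of $J(\eta_{m-1}\otimes\cdots\otimes\eta_1)$. This proves the claim.

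On $\CC^d\otimes\bigotimes_iK_i$, define the degree as the total length of the records. The map $J$ preserves the degree, and $\pi_i(a)$ and $\lambda_i(a)$ change it by at most one. A return to degree zero from a degree greater than $h$ takes at least $2h+2$ steps in all. Such components therefore do not affect moments of length at most $2h+1$ on either side, and the claim gives \eqref{eq:model}.
\end{proof}

\begin{Proposition}\label{prop:upper}
For arbitrary functionals, there are models exact to height $h$ whose sizes are the right-hand sides in \eqref{eq:main}, whenever these are finite. For states on $C^*$-algebras they are positive. In the free case one can take $\rho=\tr$.
\end{Proposition}

\begin{proof}
The {\it counting rule} $f_i(c_1,\ldots,c_m)=c_m+1\pmod d$ gives $s_l=l\pmod d$. It satisfies (R1) for $d=h$ and both conditions for $d=h+1$.

The rule $f_i(c)=i$ gives $s_l=i_l$. For every $h$, it satisfies (R1) if $d=k$ and $I=\{0,\ldots,k-1\}$, and both conditions if $d=k+1$ and $I=\{1,\ldots,k\}$.

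In the exceptional cases take $d=k$ and $f_i(c_1,\ldots,c_m)=c_1+1\pmod d$. For $k=2$ the colors $s_1,s_2,\ldots$ are $1,0,1,0,\ldots$. For $k=h=3$ they are $1,2,1$ if $i_3=i_1$ and $1,2,0$ otherwise. Both conditions hold in each case.

In the free case, the first two rules satisfy (R1) for any initial color $s_0$, and the proof of Lemma \ref{lem:rule} applies with $\rho(x)=x_{s_0s_0}$. Averaging over $s_0$ gives $\rho=\tr$.
\end{proof}

\section{Infinitesimal deformations of matrix models}

The method of \cite{L4} is to keep the variables fixed and to differentiate a tensor product functional. This remains possible with the number of colors given by \eqref{eq:main}.

\begin{Proposition}
Let $d$ be one of the sizes in Proposition \ref{prop:upper}. Let $\varphi_{i,t},\psi_{i,t}$ be functionals with pointwise Taylor expansions of order $m\geq 1$ at $t=0$, where $\psi_{i,t}=\varphi_{i,t}$ in the free case, and let $\varphi_t$ be their product. Then $\varphi_t$ has a model of size $d$, exact to height $h$, in which only the functionals $\omega_{i,t}$ depend on $t$, and these have pointwise expansions of order $m$. In particular, for $n\leq2h+1$,
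\begin{equation}\label{eq:leibniz}
\varphi'(a_1\cdots a_n)=\sum_{i\in I}\Big(\rho\otimes\omega_i'\otimes\bigotimes_{j\neq i}\omega_{j,0}\Big)\big(\pi_{i_1}(a_1)\cdots\pi_{i_n}(a_n)\big).
\end{equation}
\end{Proposition}

\begin{proof}
Let $\B_i$ be generated by symbols $a_{rs}$, where $a\in\A_i$ and $r,s$ are colors, subject only to the relations which make $\pi_i(a)=(a_{rs})$ a homomorphism. This is the usual universal algebra of matrix entries \cite{Be}, and it does not involve the functionals. For each $t$, the construction of Lemma \ref{lem:rule} represents $\B_i$ on $K_i$ and so defines $\omega_{i,t}$. The resulting model is exact to height $h$.

Let $p$ be the projection of a module onto $\CC\xi$ along its distinguished complement, and let $p^\perp=1-p$. On each summand of $K_i$, an entry of $\pi_i(a)$ acts through some of the four blocks
\begin{equation}\label{eq:blocks}
pap,\qquad p^\perp ap,\qquad p^\perp ap^\perp,\qquad pap^\perp,
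\end{equation}
and which blocks occur depends only on the rule. The value of $\omega_{i,t}$ on a monomial is thus a fixed finite sum of products of $\xi$-coefficients of vectors $b_1p^\perp b_2\cdots p^\perp b_r\xi$, where $b_l\in\A_i$. These coefficients are the Boolean cumulants of $\varphi_{i,t}$ or $\psi_{i,t}$, which are polynomials in the moments. This gives the expansions, and \eqref{eq:leibniz} is the product rule. The sum in it is finite since $\omega_i'(1)=0$.
\end{proof}

\begin{Remark}\label{rem:motzkin}
For the counting rule, the matrix index is the degree modulo $d$. Expand an alternating moment of length $n\leq 2h+1$ by means of \eqref{eq:blocks}, and let $j_l$ be the position of the tensor factor on which $a_l$ acts. Then $w=j_1\cdots j_n$ is a Motzkin word adapted to the labels, and the variables which act on one factor form a block of its level return partition. The corresponding term is the product of the Boolean cumulants of these blocks. In the free case this is the Motzkin functional $\Phi_{w,t}$, by \cite[Theorem 6.1]{L4}. We shall not need this identification below.
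\end{Remark}

\section{Mixed discriminants with operator entries}

Let $K$ be a Hilbert space. We identify $b\in B(K)$ with $1\otimes b$ on $\CC^d\otimes K$. In this section, $C$ denotes constants which depend only on $d$.

\begin{Definition}
Let $\B_1,\ldots,\B_n$ be mutually commuting von Neumann algebras on $K$, and let $x_i\in M_d(\B_i)$. The {\it mixed discriminant} of $x_1,\ldots,x_n$ is the operator
\[
\Delta(x_1,\ldots,x_n)=\sum_{\sigma\in S_n}\sgn(\sigma)\sum_{s_1,\ldots,s_n}\;\prod_{i=1}^n(x_i)_{s_is_{\sigma(i)}}\in B(K),
\]
with $\Delta(\emptyset)=1$. Their {\it mixed adjugate} is the matrix
\begin{equation}\label{eq:adj}
D(x_1,\ldots,x_n)=\sum_{l=0}^n(-1)^l\sum_{i_1,\ldots,i_l\ \text{distinct}}\Delta\big((x_i)_{i\notin\{i_1,\ldots,i_l\}}\big)\,x_{i_1}\cdots x_{i_l}.
\end{equation}
\end{Definition}

Each product in $\Delta$ contains one entry of each matrix, so its factors commute even though the algebras $\B_i$ need not be commutative.

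\begin{Lemma}\label{lem:disc}
Write $\Delta=\Delta(x_1,\ldots,x_n)$ and $D=D(x_1,\ldots,x_n)$.
\begin{enumerate}
\item If $n>d$, then $\Delta=0$.
\item We have $D_{st}=\Delta(x_1,\ldots,x_n,e_{ts})$ and $\Delta(x_1,\ldots,x_n,1)=(d-n)\Delta$.
\item If $0\leq x_i\leq1$ for all $i$, then $0\leq\Delta\leq d!$.
\item If $0\leq x_i\leq1$ for all $i$, then $\|(D_{st})^*y\|\leq C\langle\Delta y,y\rangle^{1/2}$ for $y\in K$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If $n>d$, every sequence $s_1,\ldots,s_n$ has a repetition $s_a=s_b$. The terms corresponding to $\sigma$ and $(ab)\sigma$ cancel, which proves (1).

For a scalar matrix $m$, group the terms of $\Delta(x_1,\ldots,x_n,m)$ according to the cycle $(n+1,i_1,\ldots,i_l)$ containing $n+1$. This cycle contributes $(-1)^l(\Tr\otimes\id)(mx_{i_1}\cdots x_{i_l})$, so the total is $(\Tr\otimes\id)(mD)$. This gives the first formula in (2). For the second one, delete $n+1$ from its cycle. A given $\sigma\in S_n$ arises once from a permutation fixing $n+1$, with the factor $d$, and $n$ times from other permutations, with the factor $-1$.

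For (3), we may assume that $n\leq d$. Let $x_i$ act on the $i$-th copy of $\CC^d$ and on $K$ in $(\CC^d)^{\otimes n}\otimes K$. These $n$ operators commute, so their product $X$ satisfies $0\leq X\leq1$. If $A$ is the projection onto the antisymmetric tensors in $(\CC^d)^{\otimes n}$, then
\[
\Delta=n!\,(\Tr\otimes\id)(XA)=n!\,(\Tr\otimes\id)(AXA).
\]
This lies between $0$ and $n!\binom dn\leq d!$.

For (4), let $m\in M_d$ be a projection and let $T=\Delta(x_1,\ldots,x_n,m)$. Applying (3) with last argument $m$ and with last argument $1-m$, and using (2), we get $0\leq T\leq d!$ and $T\leq(d-n)\Delta\leq d\Delta$. Hence
\[
\|Ty\|^2\leq d!\,\langle Ty,y\rangle\leq d\cdot d!\,\langle\Delta y,y\rangle .
\]
Each matrix unit is a fixed linear combination of projections. By (2), $(D_{st})^*$ is therefore a fixed linear combination of such operators $T$.
\end{proof}

\begin{Definition}
Let $0\leq\varepsilon\leq1$. Vectors $z_1,\ldots,z_r\in\CC^d\otimes K$ of norm at most one form an {\it $\varepsilon$-chain} if there are mutually commuting von Neumann algebras $\B_1,\ldots,\B_r$ on $K$, projections $q_j\in M_d(\B_j)$ and contractions $v_j\in M_d(\B_j)$ such that
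\[
z_j=v_jz_{j-1}\quad(j\geq2),\qquad q_jz_j=z_j,\qquad\|q_iz_j\|\leq\varepsilon\quad(i<j).
\]
A {\it chain} is an $\varepsilon$-chain with $\varepsilon=0$.
\end{Definition}

A chain describes the ascent of a pyramid, in which $q_j$ recognizes that the last step had label $j$. The vectors $z_j$ need not be simple tensors, and one cannot in general attach orthogonal subspaces of $\CC^d$ to them. Nevertheless, at most $d$ steps are possible.

\begin{Theorem}\label{thm:chain}
Every $\varepsilon$-chain $z_1,\ldots,z_{d+1}$ in $\CC^d\otimes K$ satisfies
\[
\|z_{d+1}\|^2\leq C\varepsilon^{1/2^{d}}.
\]
In particular, $z_{d+1}=0$ if $\varepsilon=0$.
\end{Theorem}

\begin{proof}
Put $\Delta_j=\Delta(q_1,\ldots,q_j)$ and $D_j=D(q_1,\ldots,q_j)$. Apply the expansion \eqref{eq:adj} of $D_j$ to $z_j$. The term with $l=0$ gives $\Delta_jz_j$, and the term with $l=1$ and $i_1=j$ gives $-\Delta_{j-1}z_j$. Every other term ends with $q_iz_j$ or with $q_iq_jz_j=q_iz_j$ for some $i<j$, so its norm is at most $d!\,\varepsilon$. Thus
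\begin{equation}\label{eq:step}
\Delta_{j-1}z_j=\Delta_jz_j-D_jz_j+r_j,\qquad\|r_j\|\leq C\varepsilon .
\end{equation}

Denote the components of $z\in\CC^d\otimes K$ by $z^s\in K$, and fix one component $y$ of $z_{d+1}$. For each $1\leq j\leq d+1$ we have $y=\sum_sb_sz_j^s$, where the $b_s$ are the entries of one row of $v_{d+1}\cdots v_{j+1}$ (the identity if $j=d+1$). These entries are contractions commuting with $\B_1,\ldots,\B_j$. Apply $b_s$ to the $s$-th component of \eqref{eq:step} and sum over $s$. We obtain
\[
\Delta_{j-1}y=\Delta_jy-\sum_{s,t}(D_j)_{st}\,b_sz_j^t+\sum_sb_sr_j^s .
\]
Let $\gamma_j=\langle\Delta_jy,y\rangle$, so that $0\leq\gamma_j\leq d!$. Taking the inner product with $y$ and using Lemma \ref{lem:disc}(4) gives
\[
\gamma_{j-1}\leq C\big(\gamma_j^{1/2}+\varepsilon\big).
\]
By Lemma \ref{lem:disc}(1), $\gamma_{d+1}=0$. Hence $\gamma_d\leq C\varepsilon$, and $d$ further steps give $\|y\|^2=\gamma_0\leq C\varepsilon^{1/2^d}$. It remains to sum over the $d$ components.
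\end{proof}

\begin{Corollary}\label{cor:full}
Let $W\subseteq\CC^d$ have dimension $s\geq1$, and let $z_1,\ldots,z_{s+1}$ be a chain with $z_1,\ldots,z_s\in W\otimes K$. Then $z_{s+1}\in W^\perp\otimes K$. In particular, a chain of nonzero vectors in $W\otimes K$ has length at most $\dim W$.
\end{Corollary}

\begin{proof}
Let $R$ be the projection onto $W\otimes K$. The vectors $z_1,\ldots,z_s,Rz_{s+1}$ form a chain in $W\otimes K$, with contractions $Rv_jR$ and projections $q_1\wedge R,\ldots,q_s\wedge R,R$. Indeed, $q_i\wedge R$ belongs to $M_d(\B_i)$, it fixes $z_i$, and $(q_i\wedge R)Rz_j=(q_i\wedge R)q_iz_j=0$ for $j>i$. Theorem \ref{thm:chain} in dimension $s$ gives $Rz_{s+1}=0$.
\end{proof}

\section{Minimal models of freeness}

Only finitely many labels will be used at a time. A positive model can then be represented on $\CC^d\otimes K$, where $K=K'\otimes\bigotimes_iK_i$ and $(K_i,\Omega_i)$ is now the GNS space of $\omega_i$. The auxiliary space $K'$ is chosen so that $\rho$ is given by a unit vector $\zeta'\in\CC^d\otimes K'$. Thus $\Theta$ is the vector state of
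\begin{equation}\label{eq:vector}
\zeta=\zeta'\otimes\bigotimes_i\Omega_i ,
\end{equation}
and the entries of $\pi_i(a)$ lie in the mutually commuting algebras $B(K_i)$.

\begin{Theorem}\label{thm:free}
For $2\leq k\leq\infty$ and $1\leq h\leq\infty$, we have $d(k,h)=\min(k,h)$.
\end{Theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}. For the lower bound, let $\A_i=M_2$ and $\varphi_i(a)=a_{11}$, and put $v_i=e_{21}$ and $q_i=e_{22}$. The space $\F$ has an orthonormal basis indexed by alternating words in the labels. The operator $\lambda_i(v_i)$ prefixes $i$ to each word which does not begin with $i$, and $\lambda_i(q_i)$ projects onto the words which begin with $i$. For distinct labels $1,\ldots,j$ we therefore have
\begin{equation}\label{eq:pyramid}
\varphi(v_1^*\cdots v_j^*\,q_i\,v_j\cdots v_1)=\delta_{ij}\qquad(i\leq j).
\end{equation}

Take a positive model of size $d$, exact to height $h$, and a finite $r\leq\min(k,h)$. Put $z_j=\pi_j(v_j)\cdots\pi_1(v_1)\zeta$ for $j\leq r$. Since $q_jv_j=v_j$, we have $\pi_j(q_j)z_j=z_j$. By \eqref{eq:pyramid}, $\|z_j\|=1$ and $\pi_i(q_i)z_j=0$ for $i<j$. So $z_1,\ldots,z_r$ is a chain of unit vectors, and Theorem \ref{thm:chain} gives $r\leq d$.
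\end{proof}

The labels in \eqref{eq:pyramid} match in pairs around the peak, where we have placed an idempotent of mean zero, like the infinitesimal idempotents of Mingo and Tseng \cite{MT}. A faithful state has no such projection. The estimate for $\varepsilon>0$ allows us to use many projections of small mean instead.

\begin{Theorem}\label{thm:laws}
Let $\B_1,\ldots,\B_k$ be mutually commuting $C^*$-subalgebras of a $C^*$-algebra $\B$, and let $\Theta$ be any state on $M_d(\B)$. Suppose that normal elements $X_j\in M_d(\B_j)$ are $*$-free with respect to $\Theta$ and that none of their laws is purely atomic. Then $d\geq k$. For any compactly supported laws, $d=k$ can be attained.
\end{Theorem}

\begin{proof}
The last assertion follows from Proposition \ref{prop:upper}. Suppose that $k\geq r=d+1$. Pass to the GNS representation, whose space has the form $\CC^d\otimes K$ with cyclic vector $\zeta$, and replace each $\B_j$ by its weak closure. By the Kaplansky density theorem, the von Neumann algebras generated by the $X_j$ are free.

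Choose $\theta>0$ such that the continuous part of each law has mass at least $\theta$. Let $N\geq4$ and $t=\theta/N$. Each $X_j$ has mutually orthogonal spectral projections $p_{j,1},\ldots,p_{j,N}$ of mean $t$. Enlarge $K$ to $K\otimes(\CC^N)^{\otimes r}$, adjoin the $j$-th copy of $M_N$ to $\B_j$, and put
\[
v_j=\sum_{m=1}^Np_{j,m}\otimes e^{(j)}_{m1},\qquad q_j=\sum_{m=1}^Np_{j,m}\otimes e^{(j)}_{mm},\qquad
z_j=v_j\cdots v_1(\zeta\otimes e_1^{\otimes r}).
\]
Then $v_j$ is a contraction, $q_j$ is a projection and $q_jv_j=v_j$. Moreover, for $i<j$,
\begin{align*}
\|z_j\|^2&=\sum_{m_1,\ldots,m_j}\|p_{j,m_j}\cdots p_{1,m_1}\zeta\|^2,\\
\|q_iz_j\|^2&=\sum_{m_1,\ldots,m_j}\|p_{i,m_i}p_{j,m_j}\cdots p_{1,m_1}\zeta\|^2 .
\end{align*}
The terms are moments of free projections, so we may compute them in $\F$.

Let $Q_i$ project onto the tensors in $\F$ whose leftmost label is $i$. A projection $p$ of label $i$ and mean $t$ satisfies $(1-Q_i)p(1-Q_i)=t(1-Q_i)$. If $p'$ has label $j\neq i$ and mean $t$, then $Q_i\leq1-Q_j$ gives
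\[
\|pp'\|\leq\|p(1-Q_i)\|+\|Q_ip'\|\leq2\sqrt t .
\]
Hence $z_1,\ldots,z_r$ is a $2\sqrt t$-chain. On the other hand, the component of degree $r$ of $p_{r,m_r}\cdots p_{1,m_1}\xi$ has squared norm $t^r(1-t)^r$, so that $\|z_r\|^2\geq\theta^r(1-t)^r$. As $N\to\infty$, this contradicts Theorem \ref{thm:chain}.
\end{proof}

\section{Minimal models of conditional freeness}

In the c-free product, the lowest level of a Motzkin path carries the functionals $\varphi_i$, while all other levels carry the $\psi_i$. We show that this level requires a color of its own, apart from the two exceptions found in Proposition \ref{prop:upper}.

\begin{Theorem}\label{thm:cfree}
For $2\leq k\leq\infty$ and $1\leq h\leq\infty$, we have $d_c(k,h)=\min(k,h)+1$, except that $d_c(2,h)=2$ and $d_c(3,3)=3$.
\end{Theorem}

\begin{proof}
Only the lower bounds remain to be proved. Let $\A_i=M_2\oplus M_2$, with $\varphi_i(a\oplus b)=a_{11}$ and $\psi_i(a\oplus b)=b_{11}$, and consider the elements
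\[
v_i=e_{21}\oplus e_{21},\qquad q_i=e_{22}\oplus e_{22},\qquad g_i=e_{11}\oplus0 .
\]
On $\F$, the first two act as in the proof of Theorem \ref{thm:free}, and $g_i$ acts as the projection onto $\CC\xi$. Take a positive model of size $d$, exact to height $h$, and use the same letters for the images of these elements. For an alternating word $w=i_m\cdots i_1$ with $m\leq h$, put $\zeta(w)=v_{i_m}\cdots v_{i_1}\zeta$. By exactness, this is a unit vector in which $q_i$ and $g_i$ have the same means, $0$ or $1$, as in $\F$. Hence
\begin{equation}\label{eq:tests}
g_i\zeta=\zeta,\qquad g_i\zeta(w)=0,\qquad q_i\zeta(w)=\delta_{i,i_m}\zeta(w)\qquad(1\leq m\leq h).
\end{equation}

For finite $r\leq\min(k,h+1)$, the vectors $\zeta,\zeta(2),\zeta(32),\ldots,\zeta(r\cdots2)$ form a chain with projections $g_1,q_2,\ldots,q_r$. Thus $d\geq\min(k,h+1)$. This settles the cases $h<k$, $k=\infty$, $k=2$ and $k=h=3$. From now on, let $3\leq k<\infty$ and $h\geq\max(k,4)$, and suppose for a contradiction that $d\leq k$.

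{\it Step 1: unused labels.} For a vector $z$ in the tensor product of $\CC^d$ with a Hilbert space $H$, let $\supp z$ be the smallest subspace $V\subseteq\CC^d$ with $z\in V\otimes H$. If the label $l$ does not occur in $w$, then by \eqref{eq:vector} we can write
\[
\zeta(w)=\sum_\alpha u_\alpha\otimes\Omega_l\otimes\chi_\alpha ,
\]
where the $u_\alpha$ span $\supp\zeta(w)$ and the $\chi_\alpha$ are orthonormal vectors in the remaining tensor factors. It follows that
\begin{equation}\label{eq:T}
\supp\zeta(lw)=T_l\big(\supp\zeta(w)\big),\quad\text{where}\quad T_l(V)=\sum_{u\in V}\supp v_l(u\otimes\Omega_l).
\end{equation}
The map $T_l$ preserves inclusions and sums of subspaces. The same decomposition and \eqref{eq:tests} show that the projection $g_l$ fixes $u\otimes\Omega_l$ for $u\in\supp\zeta$, and annihilates it for $u\in\supp\zeta(w)$ if $w$ is nonempty. Thus every nonempty word of length at most $h$ which omits a label satisfies
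\[
\supp\zeta(w)\subseteq W:=(\supp\zeta)^\perp,\qquad\text{where }\dim W\leq k-1 .
\]

{\it Step 2: the support depends only on the number of labels.} For $S\subset I$ with $1\leq|S|\leq k-1$, let $V_S$ be the sum of the spaces $\supp\zeta(w)$ over nonempty alternating words $w$ with letters in $S$ and length at most $|S|+1$. These spaces increase with $S$ and are contained in $W$. Moreover:
\begin{enumerate}
\item[(a)] $\dim V_S\geq|S|$,
\item[(b)] if $l\notin S$ and $|S|\leq k-2$, then $T_l(V_S)\subseteq V_{S\cup\{l\}}$,
\item[(c)] if $l\notin S$ and $\dim V_S=|S|$, then $T_l(V_S)\not\subseteq V_S$.
\end{enumerate}
Indeed, using each label of $S$ once gives a chain of $|S|$ unit vectors in $V_S\otimes K$, so (a) follows from Corollary \ref{cor:full}. Property (b) follows from \eqref{eq:T}. If (c) failed, we could extend that chain by the label $l$ without leaving $V_S\otimes K$, contrary to the same corollary.

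We claim that for $1\leq s\leq k-1$, all $V_S$ with $|S|=s$ are equal to one space $W_s$ of dimension $s$. For $s=k-1$, this follows from (a) and $V_S\subseteq W$. Suppose that it holds for $s+1$. Take $S$ with $|S|=s+1$ and $l\notin S$, and put
\[
U=\sum_{j\in S}V_{S\setminus\{j\}}\subseteq V_S=W_{s+1}.
\]
By (b), $T_l(U)\subseteq W_{s+1}$. By (c), $U$ is then a proper subspace of $W_{s+1}$. Hence (a) shows that $\dim U=s$ and $V_{S\setminus\{j\}}=U$ for every $j\in S$. Any two sets of cardinality $s$ are connected by exchanges of single elements, so the claim holds for $s$.

{\it Step 3: a repeated label.} Both $W_1$ and $L=W_2\ominus W_1$ are lines, and $\supp\zeta(1)=W_1$. Applying Corollary \ref{cor:full} to the chains $\zeta(1),\zeta(21)$ and $\zeta(1),\zeta(31)$, we obtain
\[
\supp\zeta(21)=\supp\zeta(31)=L .
\]
In particular, $T_3(W_1)=L$. The chain $\zeta(21),\zeta(121)$ then gives $\supp\zeta(121)=W_2\ominus L=W_1$. By \eqref{eq:T},
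\[
\supp\zeta(3121)=T_3(W_1)=L .
\]
Since $h\geq4$, the vectors $\zeta(21),\zeta(3121)$ also form a chain, with the algebras $B(K_2)$ and $B(K_1\otimes K_3)$, the projections $q_2,q_3$ and the contraction $v_3v_1$. Corollary \ref{cor:full} gives $\supp\zeta(3121)\subseteq L^\perp$. This contradiction proves that $d\geq k+1$.
\end{proof}

\section{Arbitrary functionals and traces}

The functionals in \cite{L4} are not assumed to be positive. In that generality Theorem \ref{thm:chain} is not available, and we do not know the exact minimal size. The next proposition shows that giving up positivity can save at most a factor of two.

\begin{Proposition}
Suppose that no $\varphi_i$ is multiplicative. Then every matrix model of the free product which is exact to height $h$, positive or not, has size $d>\min(k,h)/2$.
\end{Proposition}

\begin{proof}
Suppose that $n=2d\leq\min(k,h)$. For $1\leq i\leq n$, choose centered $a_i,b_i\in\A_i$ with $\varphi_i(b_ia_i)=1$. The Amitsur--Levitzki theorem \cite{AL} states that
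\[
\sum_{\sigma\in S_{2d}}\sgn(\sigma)\,x_{\sigma(1)}\cdots x_{\sigma(2d)}=0
\]
for all $x_i\in M_d$. By multilinearity, this holds also for $x_i=\pi_i(a_i)$, since entries of different labels commute. On the other hand, $\varphi(b_n\cdots b_1a_{\sigma(1)}\cdots a_{\sigma(n)})$ equals $1$ for the identity permutation and $0$ otherwise, because each $b_i$ has to lower the degree in $\F$. Multiplying the identity on the left by $\pi_n(b_n)\cdots\pi_1(b_1)$ and applying $\Theta$ gives $1=0$.
\end{proof}

Neither the Boolean extensions of \cite{L4} nor our functionals $\omega_i$ are traces in general, even if the $\varphi_i$ are. For positive models with $\rho=\tr$, this cannot be avoided.

\begin{Proposition}
Let $\omega_1,\omega_2$ be tracial states on $C^*$-algebras $\B_1,\B_2$, and let $\Theta=\tr\otimes\,\omega_1\otimes\omega_2$. All unitaries $u\in M_d(\B_1)$ and $v\in M_d(\B_2)$ satisfy
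\[
\sup_{m,n\neq0}{\rm Re}\,\Theta(u^mv^nu^{-m}v^{-n})\geq d^{-2},
\]
and this bound is sharp. In particular, $u$ and $v$ are not free Haar unitaries.
\end{Proposition}

\begin{proof}
Equip $M_d$ with the inner product $\langle x,y\rangle=\tr(y^*x)$, and define operators on it by
\[
U_mx=(\id\otimes\,\omega_1)(u^mxu^{-m}),\qquad V_nx=(\id\otimes\,\omega_2)(v^nxv^{-n}).
\]
Put $U=N^{-2}\sum_{a,b=1}^NU_{a-b}$, and define $V$ in the same way. By traciality,
\[
\langle Ux,x\rangle=\Big\|\frac1N\sum_{a=1}^Nu^axu^{-a}\Big\|_2^2\geq|\tr x|^2 .
\]
The same holds for $V$. Summing over an orthonormal basis shows that the trace ${\rm TR}(V)$ of $V$, as an operator on $M_d$, is at least $1$.

Modulo null elements of $L^2(\omega_2)$, write $v^n=\sum_\alpha x_\alpha\otimes b_\alpha$ with the $b_\alpha$ orthonormal. Then $V_nx=\sum_\alpha x_\alpha xx_\alpha^*$, and
\[
\Theta(u^mv^nu^{-m}v^{-n})=\sum_\alpha\langle U_mx_\alpha,x_\alpha\rangle,\qquad
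{\rm TR}(V_n)=d^2\sum_\alpha|\tr x_\alpha|^2 .
\]
The average of the first expression over $m=a-b$ is thus at least $d^{-2}{\rm TR}(V_n)$. Averaging over $n$ in the same way gives at least $d^{-2}$. The terms with $m=0$ or $n=0$ have total weight at most $2/N$, so the inequality follows as $N\to\infty$.

For sharpness, let $u$ and $v$ be the Haar unitaries in two copies of the tracial free product $M_d*L({\mathbb Z})$, each written as a matrix algebra over the relative commutant of $M_d$. Then $U_mx=V_nx=\tr(x)1$ for $m,n\neq0$, and all the moments in question equal $d^{-2}$.
\end{proof}

\end{document}
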